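# The Sample Complexity of Smoothed Learning from Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a classifier from positive examples and unlabeled reference data, when the population of interest may differ from the reference distribution in an unknown but bounded way. Lee, Mehrotra, and Zampetakis showed that every class of VC dimension $d$ is learnable to error $\varepsilon$ in this model from $\tilde O(d/(\sigma\varepsilon)^{2q})$ examples of each kind, where $\sigma$ and $q$ measure the permitted shift. We determine the optimal rate. For fixed $q$ and $\sigma\le1/2$, the minimax number of positive examples is
$$\Theta\!\left(\frac{d\log(1/(\sigma\varepsilon))}{\sigma^q\varepsilon^{q+1}}+\frac{\log(1/\delta)}{\varepsilon}\right),$$
and attaining it takes $\Theta\big((d\log(1/(\sigma\varepsilon))+\log(1/\delta))/(\sigma\varepsilon)^q\big)$ reference examples. We also describe the trade-off between the two sample sizes, up to a constant in an exponent. The results cover general concave smoothness bounds and lower bounds on the density ratio. The lower bounds hold for halfspaces. Without a density lower bound, the exponent $q+1$ is exact for every VC class that cannot be learned from positive examples alone. Our learner runs multiplicative updates on the labelings of the pooled sample and does not rely on uniform convergence.

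## 1 Introduction

In many classification problems only one label is ever recorded. An ecological survey lists the sites where a species was seen, and a disease registry lists the patients who were diagnosed. Neither certifies any case as negative. Positive examples alone say little about where the positive region ends: even halfplanes cannot be learned from them with one-sided error (Natarajan, 1987).

The usual remedy is to add unlabeled examples from the same population. A region with many unlabeled examples and no positive ones can then be declared negative. This reasoning is fragile when the unlabeled data come from another source, such as a census or a different hospital. The region may hold no positive examples simply because the population of interest rarely visits it.

Lee, Mehrotra, and Zampetakis (2025) showed that learning survives such a mismatch if the population is *smooth* with respect to the reference, meaning that events that are very rare under the reference are also rare in the population. Their result makes every VC class learnable, but it does not say how much data is needed. With a density ratio bounded above, their bound grows as $\varepsilon^{-2}$ for both kinds of example, against $\varepsilon^{-1}$ in supervised learning. With a bounded $\chi^2$-divergence, it grows as $\varepsilon^{-4}$. They obtain the optimal power of $\varepsilon$ only when the density ratio is bounded both above and below.

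In this paper we close these gaps. Let $\eta$ be the reference probability below which an event is guaranteed to have population probability at most $\varepsilon$. The answer is governed by
$$N=\frac{d\log(1/\eta)}{\eta}.$$
We give a learner that uses about $N$ reference examples and $N/\varepsilon$ positive examples, where about $d/\eta^2$ of each were used before. We prove that $N/\varepsilon$ positive examples are necessary, including the logarithm, even if the reference distribution is known. We further show that with only $m<N$ reference examples, the number of positive examples is multiplied by $e^{\Theta(N/m)}$, until learning becomes impossible at $m$ of order $d/\eta$. If the density ratio is at least $\gamma$, the same statements hold with $N/\varepsilon$ replaced by $N/\max\{\varepsilon,\gamma\}$.

## 2 Problem Statement and Preliminaries

Let $\mathcal H$ be a class of subsets of a domain $\mathcal X$ with VC dimension at most $d$, where $d\ge1$. We make the customary measurability assumptions. It is convenient to work with negative regions, so we set $\mathcal R=\{\mathcal X\setminus h:h\in\mathcal H\}$, which has the same VC dimension.

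An instance consists of a target $h^*\in\mathcal H$, a population distribution $D^*$ with $D^*(h^*)>0$, and a reference distribution $D$. Write $R^*=\mathcal X\setminus h^*$. The learner receives $n$ *positive* examples from $P=D^*(\cdot\mid h^*)$ and $m$ unlabeled *reference* examples from $D$, all independent. It may be randomized, and it outputs an arbitrary set $Z$ on which it predicts the negative label. Its error is
$$\operatorname{err}(Z)=D^*(Z\setminus R^*)+D^*(R^*\setminus Z).$$

Fix $\gamma\in[0,1]$ and a continuous, strictly increasing, concave function $\phi$ on $[0,1]$ with $\phi(0)=0$ and $\phi(1)\ge1$. Both are known to the learner.

**Assumption 1 (Bounded shift).** For every measurable set $A$,
$$\gamma D(A)\le D^*(A)\le\phi(D(A)).$$

Three cases are of particular interest.

- The smoothed model of Lee et al. (2025) has $\gamma=0$ and $\phi(t)=t^{1/q}/\sigma$ with $q\ge1$. Here $q=1$ bounds the density ratio by $1/\sigma$, and a bounded $\chi^2$-divergence gives $q=2$ by Cauchy–Schwarz.
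- Their two-sided model adds $\gamma=\sigma$.
- Classical positive-unlabeled learning, in which $D^*=D$, has $\phi(t)=t$ and $\gamma=1$.

For an accuracy $\varepsilon\in(0,1/4]$ and a failure probability $\delta\in(0,1)$, we write
$$\eta=\phi^{-1}(\varepsilon),\qquad \bar\varepsilon=\max\{\varepsilon,\gamma\},\qquad \lambda=\ln\frac1\eta,\qquad N=\frac{d\lambda}{\eta},\qquad \ell=\ln\frac8\delta .$$
Concavity gives $\eta\le\varepsilon$, so $\lambda\ge1$. In the smoothed model, $\eta=(\sigma\varepsilon)^q$.

## 3 Related Work

**Positive and unlabeled data.** Natarajan (1987) characterized learning from positive examples with one-sided error through closure under intersection. Denis (1998) introduced the model with $D^*=D$. In that model $O(d\log(1/\varepsilon)/\varepsilon)$ examples of each kind suffice (Liu et al., 2002). Mansouri and Ben-David (2025) prove lower bounds of order $d/\varepsilon$ and also treat biased sampling of the positives. A special case of our results is that the logarithm in the upper bound is necessary.

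**Smoothed learning from positive examples.** The closest work is Lee et al. (2025). They intersect the outputs of repeated pessimistic empirical risk minimization, and apply the model to problems in truncated statistics. Table 1 compares the sample bounds. To our knowledge, no matching lower bound was known in their one-sided model, or in either of their models for $q>1$. They also give computationally efficient learners under approximation assumptions, which we do not address.

| Model | Earlier bound, each sample | Positive examples | Reference examples |
|---|---|---|---|
| $q=1,\ \gamma=0$ | $\tilde O(d/(\sigma\varepsilon)^2)$ | $\Theta(d\lambda/(\sigma\varepsilon^2))$ | $\Theta(d\lambda/(\sigma\varepsilon))$ |
| $q>1,\ \gamma=0$ | $\tilde O(d/(\sigma\varepsilon)^{2q})$ | $\Theta(d\lambda/(\sigma^q\varepsilon^{q+1}))$ | $\Theta(d\lambda/(\sigma\varepsilon)^q)$ |
| $q>1,\ \gamma=\sigma\ge\varepsilon$ | $\tilde O(d/(\sigma\varepsilon)^{2q})$ | $\Theta(d\lambda/(\sigma^{q+1}\varepsilon^q))$ | $\Theta(d\lambda/(\sigma\varepsilon)^q)$ |
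| $D^*=D$ | $O(d\lambda/\varepsilon)$ and $\Omega(d/\varepsilon)$ | $\Theta(d\lambda/\varepsilon)$ | $\Theta(d\lambda/\varepsilon)$ |

*Table 1: Rates for constant $\delta$, fixed $q$, and $\sigma\le1/2$. The last two columns are proved here. The last column is the number of reference examples needed to attain the optimal order of positive examples.*

**Learning with abstention.** Goldwasser et al. (2020) allow an arbitrary test distribution and let the classifier abstain. They obtain error and abstention rate $\varepsilon$ from $\tilde O(d/\varepsilon^2)$ labeled and unlabeled examples. They prove a corresponding lower bound by hiding a few points in a larger set, and our Theorem 5 uses the same device. The logarithm and the trade-off in Theorem 3 need a different construction, which hides lines in the incidence grid of Elekes (2002).

**Multiplicative updates and leave-one-out bounds.** Our update rule is Littlestone's (1988) Winnow; the same promotion step drives online set cover (Alon et al., 2003). Helmbold et al. (2000) study the trade between the two types of online mistake. Running an online method on the labelings of a known point set is standard in transductive learning (Kakade and Kalai, 2005). Leave-one-out analysis appears in Haussler et al. (1994), and we take its high-probability form from Aden-Ali et al. (2023). What we add is the observation that Winnow can be fed every reference example as if it were negative, although most of them may be positive, and that this yields the optimal rates.

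## 4 Learning from positive examples by multiplicative covering

The learner cannot tell which members of $\mathcal R$ that avoid the positive examples are truly negative. It should therefore cover each of them up to reference mass $\eta$, while covering little of $P$. Greedy covering does this with a union of up to $1/\eta$ members of $\mathcal R$. Such unions can have VC dimension $d/\eta$ or more, so uniform convergence at accuracy $\eta$ asks for $d/\eta^2$ reference examples. We avoid this cost by using a fractional cover and analyzing it one example at a time.

### 4.1 Scoring a point

A *tagged point* is a pair $(x,s)$ with $s\in\{\mathrm{pos},\mathrm{ref}\}$. Given tagged points $(x_1,s_1),\dots,(x_t,s_t)$ and a parameter $\beta>0$, consider the following procedure.

**Algorithm 1 (Scores).**

1. Let $\mathcal T=\{R\cap\{x_1,\dots,x_t\}:R\in\mathcal R\}$ be the set of traces. Give each $\tau\in\mathcal T$ the weight $w(\tau)=1/|\mathcal T|$.
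2. Visit the indices in uniformly random order. On visiting $i$, first record the score $f_i=\sum_{\tau\ni x_i}w(\tau)$. Then update the weights:
   - if $s_i=\mathrm{pos}$, set $w(\tau)=0$ for every $\tau\ni x_i$;
   - if $s_i=\mathrm{ref}$ and $f_i<1$, multiply $w(\tau)$ by $1+\beta$ for every $\tau\ni x_i$.

The score $f_i$ is recorded before the tag $s_i$ is read. For a tagged sample $S$ and an untagged point $x$, we may therefore define $f(S,x)$ as the random score of $x$ when it is appended to $S$ with either tag. Its law does not depend on the order of $S$. Let
$$z(S,x)=\Pr\big(f(S,x)\ge1\big),$$
where the probability is over the visiting order.

### 4.2 The classifier

**Algorithm 2 (Learner).**

1. Set
$$m_0=\Big\lfloor\frac{\min\{m,n/\eta\}}4\Big\rfloor,\qquad n_0=\Big\lfloor\frac n4\Big\rfloor,\qquad T=m_0+n_0,\qquad \beta=\frac{\bar\varepsilon\,n_0}{256\,m_0}.$$
2. Form tagged points $W_1,\dots,W_{2T}$. Independently at each step, take the next reference example with probability $m_0/T$, and otherwise the next positive example. If either sample runs out, return $\emptyset$.
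3. With $S_t=(W_1,\dots,W_t)$, return
$$Z=\{x:\bar z(x)\ge1/2\},\qquad\text{where}\qquad \bar z(x)=\frac1T\sum_{t=T+1}^{2T}z(S_{t-1},x).$$

## 5 Analysis, error guarantees, and minimax optimality

We first bound the two types of error of Algorithm 2, and then show that no learner does better. Proofs are in the Appendix.

### 5.1 Error guarantee

The first result does not involve $D^*$ or $\phi$, and $\eta$ may be any number in $(0,\varepsilon]$.

**Theorem 1 (Covering bound).** There is a universal constant $C$ with the following property. Let $0<\eta\le\varepsilon\le1/4$. Let $R^*\in\mathcal R$, and let $P$ and $D$ be distributions with $P(R^*)=0$ and $P(A)\ge\gamma D(A\setminus R^*)$ for all $A$. Suppose that
$$m\ge C\,\frac{d+\ell}{\eta},\qquad n\ge C\left(\frac{N}{\bar\varepsilon}\,e^{CN/m}+\frac{\ell}{\varepsilon}\right).\tag{1}$$
Then, with probability at least $1-\delta$, the output of Algorithm 2 satisfies
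$$P(Z)\le\varepsilon\qquad\text{and}\qquad D(R^*\setminus Z)\le\eta .$$

Under Assumption 1 we have $P(A)\ge D^*(A\setminus R^*)\ge\gamma D(A\setminus R^*)$, so the theorem applies. Moreover, $\operatorname{err}(Z)\le P(Z)+\phi(D(R^*\setminus Z))$. This gives the learning guarantee.

**Corollary 2 (Error bound).** Under Assumption 1 and eq. (1), Algorithm 2 has error at most $2\varepsilon$ with probability at least $1-\delta$.

The exponential factor in eq. (1) is bounded once $m$ is of order $N$. The confidence term $\ell/\varepsilon$ is the same as in supervised learning, however large the shift.

### 5.2 Minimax optimality

For lower bounds we require that the model allow either a constant-factor shift or none at all.

**Assumption 2 (Size of the shift).** Either $\phi(1)\ge2$ and $\gamma\le1/2$, or $\phi(t)=t$ and $\gamma=1$.

We say that a learner *succeeds* if it has error at most $\varepsilon/400$ with probability at least $1-\delta$ on every instance satisfying Assumption 1.

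**Theorem 3 (Lower bound for halfspaces).** There are universal constants $c,\varepsilon_0>0$ with the following property. Suppose that Assumption 2 holds, $\varepsilon\le\varepsilon_0$, and $\delta\le1/10$. Let $\mathcal H$ be the class of halfspaces $\{x\in\mathbb R^d:\langle w,x\rangle\ge0\}$, where $d\ge6$. Every learner that succeeds has
$$m\ge c\,\frac{d+\ell}{\eta},\qquad n\ge c\left(\frac{N}{\bar\varepsilon}\,e^{cN/m}+\frac{\ell}{\varepsilon}\right).\tag{2}$$
The bound $n\ge cN/\bar\varepsilon$ holds even if the learner is given $D$.

Eqs. (1) and (2) differ only in their constants. Together they describe three regimes. Below order $(d+\ell)/\eta$ reference examples, no number of positive examples suffices. Between that level and $N$, positive examples can substitute for reference examples at exponential cost. Beyond both levels, more reference data improve only the constant. For example, with constant $\delta$ and $m=kd/\eta$ for a large constant $k$, the number of positive examples is larger than optimal by the polynomial factor $\eta^{-\Theta(1/k)}$. This is so even when $D^*=D$.

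**Corollary 4 (Minimax rates in the smoothed model).** Let $\phi(t)=t^{1/q}/\sigma$, with $\sigma,\gamma\le1/2$. Let $d\ge6$, $\delta\le1/10$, and let $\varepsilon$ be below a universal constant. In the worst case over classes of VC dimension $d$, the least number of positive examples that gives error $\varepsilon$ with probability $1-\delta$ is
$$\Theta\!\left(\frac{d\log(1/(\sigma\varepsilon))}{(\sigma\varepsilon)^q\max\{\varepsilon,\gamma\}}+\frac{\log(1/\delta)}{\varepsilon}\right).$$
The number of reference examples that is necessary and sufficient to attain this order is
$$\Theta\!\left(\frac{d\log(1/(\sigma\varepsilon))+\log(1/\delta)}{(\sigma\varepsilon)^q}\right).$$
The implied constants depend only on $q$ and, in the last necessity claim, on the constant factor allowed in the number of positive examples.

### 5.3 Other concept classes

A worst-case bound leaves open whether simpler classes have intermediate rates. Apart from the logarithm, they do not.

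Let $s(\mathcal H)$ be the supremum of the integers $s$ for which there are points $x_1,\dots,x_s$ and sets $h_1,\dots,h_s\in\mathcal H$ with $x_j\notin h_i$ exactly when $i=j$. This number is infinite for halfplanes, as points on a circle show.

**Theorem 5 (Dichotomy).** Let $\mathcal H$ be any class.

(a) If $s(\mathcal H)<\infty$, then $O((s(\mathcal H)\log(1/\varepsilon)+\ell)/\varepsilon)$ positive examples give error $\varepsilon$ with probability $1-\delta$, without reference examples.

(b) If $s(\mathcal H)=\infty$, Assumption 2 holds, $\varepsilon\le\varepsilon_0$, and $\delta\le1/10$, then every learner that succeeds has
$$m\ge\frac{c\,\ell}{\eta},\qquad n\ge c\left(\frac1{\eta\bar\varepsilon}+\frac\ell\varepsilon\right).$$

Part (a) is the classical closure argument (Natarajan, 1987). Part (b) and Corollary 2 show that for every other VC class, in the smoothed model with $\gamma=0$, the exponent of $1/\varepsilon$ is exactly $q+1$ for positive examples and exactly $q$ for reference examples.

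### 5.4 Extension: abstention under arbitrary covariate shift

With $\gamma=0$, Theorem 1 assumes no relation between $P$ and $D$. It therefore applies to the model of Goldwasser et al. (2020), where the learner has examples from $P_0$ labeled by $h^*$, and unlabeled examples from an arbitrary $D$.

**Corollary 6 (Abstention).** Let $0<\eta\le\varepsilon\le1/4$. There is a learner that uses $O((N+\ell)/\varepsilon)$ labeled and $O(N+\ell/\eta)$ unlabeled examples and, with probability at least $1-\delta$, returns a classifier that abstains on $P_0$-mass at most $2\varepsilon$ and predicts incorrectly on $D$-mass at most $\eta$.

At $\eta=\varepsilon$ this uses $\tilde O(d/\varepsilon)$ unlabeled examples, compared with $\tilde O(d/\varepsilon^2)$ in their analysis.

## 6 Computational Considerations

The traces in Algorithm 1 can be listed by adding one point at a time and calling a consistency oracle for $\mathcal H$, which for halfspaces is a linear program. One run then takes $T^{O(d)}$ steps and oracle calls.

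It is not necessary to compute $\bar z$. To classify $x$, draw $t$ uniformly from $\{T+1,\dots,2T\}$, run Algorithm 1 once, and predict negative if $f(S_{t-1},x)\ge1$. The proof of Theorem 1 gives $\mathbb E_P\bar z\le\varepsilon/2$ and $\mathbb E_D[1_{R^*}(1-\bar z)]\le\eta/2$. For any $g$ with values in $[0,1]$, integrating Assumption 1 over the level sets of $g$ and applying Jensen's inequality gives $\mathbb E_{D^*}g\le\phi(\mathbb E_Dg)$. The randomized classifier therefore obeys Corollary 2, and for fixed $d$ its running time is polynomial in the sample size.

## 7 Conclusion

We have determined the minimax sample complexity of smoothed learning from positive examples, jointly in the VC dimension, accuracy, confidence, and size of the shift. The two kinds of data play different roles. Reference examples must resolve events of probability $\eta$, and each one must be matched by about $1/\max\{\varepsilon,\gamma\}$ positive examples.

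We do not identify the constant in the exponent of the trade-off, and our lower bounds do not cover the small nonzero shifts excluded by Assumption 2. It also remains open whether the same rates can be attained with a number of calls to an optimization oracle that is polynomial in $d$.

---

# Appendix

We use two standard facts about a class of VC dimension at most $d$ (see Blumer et al., 1989). It has at most $(et/d)^d$ traces on $t\ge d$ points, by Sauer's lemma. With probability $1-\delta$, every member consistent with $O((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ independent labeled examples has error at most $\varepsilon$.

## A Proofs of the error guarantees

### A.1 Leave-one-out inequalities

Alongside $z$, define
$$g(S,x)=\mathbb E\min\{f(S,x),1\},\qquad g^-(S,x)=\mathbb E\big[f(S,x)\,1\{f(S,x)<1\}\big].$$
These functions take values in $[0,1]$, are symmetric in $S$, and satisfy
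$$z\le g,\qquad g^-\le g,\qquad g^-\le1-z.\tag{3}$$
Write $S^{-i}$ for $S$ with its $i$th entry removed.

**Lemma 1.** Let $S=((x_i,s_i))_{i\le t}$ have no point of $R^*$ tagged pos, and suppose that $\mathcal R$ has at most $M$ traces on its points. Then
$$\sum_{i:\,s_i=\mathrm{ref},\ x_i\in R^*}\big(1-z(S^{-i},x_i)\big)\le1+\frac{\ln M}{\ln(1+\beta)},\tag{4}$$
$$\sum_{i:\,s_i=\mathrm{pos}}g(S^{-i},x_i)\le1+\beta\sum_{i:\,s_i=\mathrm{ref}}g^-(S^{-i},x_i).\tag{5}$$

*Proof.* Run Algorithm 1 on $S$. For each $i$, the score $f_i$ has the law of $f(S^{-i},x_i)$. Fix the visiting order.

A weight is increased only when it is below $1$, so no weight ever exceeds $1+\beta$. The trace of $R^*$ starts with weight at least $1/M$ and is never set to zero. Its weight is multiplied by $1+\beta$ at each index with $s_i=\mathrm{ref}$, $x_i\in R^*$, and $f_i<1$. Hence there are at most $1+\ln M/\ln(1+\beta)$ such indices.

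The total weight starts at $1$. It falls by $f_i$ at a positive index and rises by $\beta f_i1\{f_i<1\}$ at a reference index. Since it stays nonnegative,
$$\sum_{s_i=\mathrm{pos}}f_i\le1+\beta\sum_{s_i=\mathrm{ref}}f_i1\{f_i<1\}.$$
Taking expectations over the order gives both claims. ∎

### A.2 From leave-one-out sums to population averages

The next lemma is the forward and reverse martingale argument of Aden-Ali et al. (2023). We include a proof because we need it in both directions.

**Lemma 2.** Let $W_1,\dots,W_{2T}$ be independent copies of $W$, and let $\psi(S,w)\in[0,1]$ be symmetric in $S$. Define
$$\mathsf A(\psi)=\sum_{t=T+1}^{2T}\mathbb E_W\,\psi(S_{t-1},W),\qquad \mathsf L(\psi)=\sum_{t=T+1}^{2T}\frac1t\sum_{i=1}^t\psi(S_t^{-i},W_i).$$
Each of the inequalities $\mathsf A(\psi)\le4\mathsf L(\psi)+4\ell$ and $\mathsf L(\psi)\le4\mathsf A(\psi)+4\ell$ fails with probability at most $2e^{-\ell}$.

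*Proof.* Let $Y_t\in[0,1]$ be an adapted sequence with conditional means $\mu_t$. By convexity, the conditional means of $e^{Y_t}$ and $e^{-Y_t}$ are at most $e^{2\mu_t}$ and $e^{-\mu_t/2}$. Markov's inequality then shows that each of
$$\sum Y_t\le2\sum\mu_t+\ell,\qquad \sum\mu_t\le2\sum Y_t+2\ell\tag{6}$$
fails with probability at most $e^{-\ell}$.

Take $Y_t=\psi(S_{t-1},W_t)$ for $T<t\le2T$. In forward time, the conditional means sum to $\mathsf A(\psi)$.

Let $\mathcal G_t$ be generated by the multiset $\{W_1,\dots,W_t\}$ and by $W_{t+1},\dots,W_{2T}$. These $\sigma$-fields grow as $t$ decreases, and $Y_t$ is $\mathcal G_{t-1}$-measurable by symmetry. Exchangeability gives
$$\mathbb E[Y_t\mid\mathcal G_t]=\frac1t\sum_{i\le t}\psi(S_t^{-i},W_i).$$
In reverse time, the conditional means therefore sum to $\mathsf L(\psi)$. Each claim follows by applying the first part of eq. (6) in one direction of time and the second part in the other. ∎

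### A.3 Proof of Theorem 1

We take $C=2^{23}$. Eq. (1) gives $n\ge C(d\lambda+\ell)$. We also have $n_0\ge n/8$ and $m_0\ge\min\{m,n/\eta\}/8$. Consequently,
$$\eta m_0\ge64(d+\ell),\qquad \varepsilon n_0\ge64\ell.\tag{7}$$

**Step 1: the number of traces.** Put $M=(2eT/d)^d$, which bounds the number of traces on at most $2T$ points. We claim that
$$\frac{\ln M}{\ln(1+\beta)}\le\frac{\eta m_0}{16}.\tag{8}$$
Let $\kappa=\eta m_0/d\ge64$, and let
$$y=\beta\kappa=\frac{\eta\bar\varepsilon n_0}{256\,d}\ \ge\ 4096\,\lambda\,e^{CN/m}.$$
Since $T\le3n_0/\eta$ and $\bar\varepsilon\ge\eta$, we have $2eT/d\le1536\,e\,y/\eta^3$. Thus $\ln M\le d(\ln y+12\lambda)$, and it suffices to show that
$$\kappa\ln(1+y/\kappa)\ge\max\{32\ln y,\ 384\lambda\}.$$

The left side is increasing in $\kappa$, so it is at least $64\ln(y/64)$. This is at least $32\ln y$ because $y\ge64^2$.

For the other term, let $\omega=384\lambda$. As $\kappa(e^{\omega/\kappa}-1)\le\omega e^{\omega/\kappa}$, it is enough that $y\ge\omega e^{\omega/\kappa}$. If $m\le n/\eta$, then $\omega/\kappa\le3072N/m\le CN/m$. Otherwise $\kappa\ge n/(8d)\ge\omega$, so $e^{\omega/\kappa}\le e$. In both cases the lower bound on $y$ suffices. This proves eq. (8).

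**Step 2: the tagged sample.** Extend both samples to infinite independent sequences. Then $W_1,\dots,W_{2T}$ are independent and identically distributed. They use $2m_0$ reference examples and $2n_0$ positive examples in expectation, while at least $4m_0$ and $4n_0$ are available. By a Chernoff bound, the actual samples run out with probability at most $e^{-2m_0/3}+e^{-2n_0/3}\le2e^{-\ell}$.

We analyze the extended process from now on. Almost surely, no positive example lies in $R^*$.

Define $\bar g$ and $\bar g^-$ by the same averaging as $\bar z$, and set
$$V=\mathbb E_D[1_{R^*}(1-\bar z)],\qquad F=\mathbb E_P\,\bar g,\qquad G=\mathbb E_D\,\bar g^- .$$
Consider the functions
$$\begin{aligned}
\psi_1(S,(x,s))&=1\{s=\mathrm{ref},\,x\in R^*\}\,(1-z(S,x)),\\
\psi_2(S,(x,s))&=1\{s=\mathrm{pos}\}\,g(S,x),\\
\psi_3(S,(x,s))&=1\{s=\mathrm{ref}\}\,g^-(S,x).
\end{aligned}$$
They satisfy $\mathsf A(\psi_1)=m_0V$, $\mathsf A(\psi_2)=n_0F$, and $\mathsf A(\psi_3)=m_0G$. Since $\sum_{t=T+1}^{2T}1/t\le1$, Lemma 1 and eq. (8) give
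$$\mathsf L(\psi_1)\le1+\frac{\eta m_0}{16},\qquad \mathsf L(\psi_2)\le1+\beta\,\mathsf L(\psi_3).$$
Apply the first inequality of Lemma 2 to $\psi_1$ and $\psi_2$, and the second to $\psi_3$. Including the event that a sample runs out, the total failure probability is at most $8e^{-\ell}=\delta$. Assume that no failure occurs.

**Step 3: uncovered negative mass.** By eq. (7),
$$m_0V\le4+\frac{\eta m_0}4+4\ell\le\frac{\eta m_0}2 .$$
Outside $Z$ we have $1-\bar z>1/2$. Hence $D(R^*\setminus Z)\le2V\le\eta$.

**Step 4: covered positive mass.** The inequalities for $\psi_2$ and $\psi_3$ give
$$n_0F\le4+4\ell+16\beta(m_0G+\ell).$$
Substituting the value of $\beta$ and using eq. (7),
$$F\le\frac\varepsilon8+\frac1{16}\Big(\bar\varepsilon G+\frac\varepsilon2\Big).\tag{9}$$
Split $G$ into its parts on and off $R^*$. Eq. (3) and the hypothesis that $P\ge\gamma D$ off $R^*$ give $\gamma G\le V+F$. Since $G\le1$ and $V\le\varepsilon/2$,
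$$\bar\varepsilon G\le\varepsilon G+\gamma G\le F+\frac{3\varepsilon}2 .$$
Eq. (9) now yields $F\le\varepsilon/4+F/16$, so $F\le\varepsilon/2$. Finally, $P(Z)\le2\,\mathbb E_P\bar z\le2F\le\varepsilon$. ∎

### A.4 Proof of Corollary 6

Use part of the labeled sample to find $\hat h\in\mathcal H$ with $P_0(\hat h\triangle h^*)\le\varepsilon$, and condition on $\hat h$. The class $\{\hat h\triangle h:h\in\mathcal H\}$ has VC dimension at most $d$ and contains $R^*=\hat h\triangle h^*$.

The remaining labeled examples on which $\hat h$ is correct are independent draws from $P=P_0(\cdot\mid\mathcal X\setminus R^*)$. By a Chernoff bound, they make up at least half of the remaining examples. Apply Theorem 1 with $\gamma=0$, abstain on $Z$, and predict by $\hat h$ elsewhere. Then $P_0(Z)\le P(Z)+P_0(R^*)\le2\varepsilon$, and the incorrect predictions form the set $R^*\setminus Z$. Allot failure probability $\delta/3$ to each of the three steps. ∎

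## B Proofs of the lower bounds

Throughout, Assumption 2 holds and $\varepsilon_0$ is a sufficiently small universal constant. Recall that $\eta\le\varepsilon\le\varepsilon_0$.

### B.1 A family of instances

Let $\Omega$ be a finite set with uniform distribution $U$, and let $x_0\notin\Omega$ be a point that is always positive. Fix $B\ge64$ and $\xi\ge0$ such that
$$\eta\le\eta_0:=\frac1{4B}+\xi\le\frac18.\tag{10}$$
For a negative set $R\subseteq\Omega$ with $U(R)\le1/B$, let $\Lambda_R=B\,U|_R$. This measure has total mass at most $1$. Put $\rho=\bar\varepsilon/4$ and $\zeta=\max\{\varepsilon/6,\eta_0\}$. Writing $\delta_{x_0}$ for the unit mass at $x_0$, define
$$\tilde D=\delta_{x_0}+\tfrac14U+\xi\Lambda_R,\qquad \tilde P=\delta_{x_0}+\rho\,U|_{\Omega\setminus R},\qquad \tilde D^*=\tilde P+\zeta\Lambda_R .$$
Let $D$, $P$, and $D^*$ be their normalizations. Then $P$ is $D^*$ conditioned on the positive region. Call an output $Z$ *bad* if
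$$U(Z)>\frac1{32}\qquad\text{or}\qquad\Lambda_R(R\setminus Z)>\frac1{10}.$$

**Lemma 3.** These instances satisfy Assumption 1, and every bad output has error greater than $\varepsilon/400$.

*Proof.* If $\phi(t)=t$ and $\gamma=1$, then $\rho=1/4$ and $\zeta=\eta_0$, so $D^*=D$.

Otherwise $\bar\varepsilon\le1/2$, and $\phi(t)\ge2t$ by concavity. The total mass of $\tilde D$ lies in $[5/4,3/2]$, and that of $\tilde D^*$ lies in $[1,5/4]$. The ratio $\tilde D^*/\tilde D$ equals $1$ at $x_0$, equals $\bar\varepsilon$ on $\Omega\setminus R$, and equals $\zeta/\eta_0\ge1$ on $R$. Normalization multiplies it by a factor in $[1,3/2]$. Therefore $D^*\ge\gamma D$, and
$$D^*(A\setminus R)\le\tfrac32D(A)\le\tfrac34\phi(D(A)).$$
If $\zeta=\eta_0$, the same bound holds for $D^*(A)$. If $\zeta=\varepsilon/6$, let $\theta=\Lambda_R(A)\le1$. Then $D(A)\ge\frac23\theta\eta$, so concavity gives $\phi(D(A))\ge\frac23\theta\varepsilon$. Hence $D^*(A\cap R)\le\theta\varepsilon/6\le\frac14\phi(D(A))$, and Assumption 1 follows.

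In all cases $\tilde D^*$ has mass at most $3/2$, so
$$\operatorname{err}(Z)\ge\frac23\Big(\frac\varepsilon4\,U(Z\setminus R)+\frac\varepsilon6\,\Lambda_R(R\setminus Z)\Big).$$
If $U(Z)>1/32$, then $U(Z\setminus R)>1/64$. A bad output thus has error greater than $\varepsilon/384$. ∎

### B.2 Proof of Theorem 5

**(a)** If intersections of members of $\mathcal H$ shatter a finite set, then each of its points is excluded by some member that contains all the others. The class of intersections therefore has VC dimension at most $s(\mathcal H)$. Predict positive on the intersection $\hat h$ of all members that contain the sample. Then $\hat h\subseteq h^*$, so the error is at most $P(\mathcal X\setminus\hat h)$. The bound for consistent hypotheses completes the proof.

**(b)** Take points $x_0,\dots,x_B$ as in the definition of $s(\mathcal H)$. Let $\Omega=\{x_1,\dots,x_B\}$, and let $R=\{x_i\}$ with $i$ uniform in $\{1,\dots,B\}$. Write $P_\emptyset$ and $D_\emptyset$ for the distributions obtained with $R=\emptyset$. Suppose that $n\rho/B\le1/4$.

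The distribution $D$ is a mixture of $D_\emptyset$ and an atom at $x_i$ of weight at most $\xi$. With probability at least $(1-\xi)^m$, no reference example comes from that component. The distribution $P$ is within total variation $\rho/B$ of $P_\emptyset$. On this event, the data are therefore within total variation $1/4$ of $P_\emptyset^n\otimes D_\emptyset^m$.

Under the latter law, $Z$ is independent of $i$ and so is bad with probability at least $31/32$. Thus, for some $i$, the output is bad with probability at least $(1-\xi)^m/2$. We use this twice.

- Take $\xi=0$ and $B=\lfloor1/(4\eta)\rfloor$. Success requires $n\rho/B>1/4$, so $n>1/(8\eta\bar\varepsilon)$.
- Take $\xi=\eta$ and $B$ large. Success requires $(1-\eta)^m\le2\delta$, so $m\ge c\ell/\eta$.

Finally, take $D^*=D=(1-\varepsilon)\delta_{x_0}+\varepsilon\delta_{x_1}$. Compare the target that excludes $x_1$ with the target that excludes $x_2$. The positive sample consists only of $x_0$ with probability $1$ under the first and $(1-\varepsilon)^n$ under the second. On one of the two instances, the learner mislabels $x_1$ with probability at least $(1-\varepsilon)^n/2$. Success therefore requires $n\ge c\ell/\varepsilon$. Averaging the two bounds on $n$ finishes the proof. ∎

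### B.3 Hidden lines

Let $r=\lfloor d/6\rfloor\ge d/12$. For an integer $p\ge256$, write $[p]=\{1,\dots,p\}$ and set
$$B=4p^2,\qquad \Omega=[r]\times[p]\times[4p^2].$$
The first coordinate indexes *blocks*. The *lines* of block $j$ are the sets
$$\{(j,u,au+b):u\in[p]\},\qquad a\in[p],\quad b\in[3p^2].$$
Choose $R$ at random as follows. Independently in each block, include one uniformly random line with probability $1/2$, and include nothing otherwise. Then $U(R)\le1/B$ and $\Lambda_R(A)=|A\cap R|/(rp)$.

Every such $R$ is cut out by a halfspace. Map $x_0$ to the origin. Map $(j,u,v)$ to the vector whose $j$th group of six coordinates is $(1,u,v,u^2,uv,v^2)$ and whose other coordinates vanish. There is a linear functional that equals $(v-au-b)^2-\frac12$ on each block with a line $(a,b)$ and vanishes on the other blocks. It is negative exactly on $R$.

**Lemma 4.** Let $c_0=1/20000$, and suppose that
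$$\frac{n\rho}{rB}+\frac{m\xi}{r}\big(1+\ln(1+4B\xi)\big)\le c_0\ln p.\tag{11}$$
Then for every learner there is an $R$ for which the output is bad with probability greater than $1/10$.

*Proof.* **Poissonization.** Given $R$, draw independent Poisson processes with intensities $1000n\tilde P$ and $1000m\tilde D$. Both $\tilde P$ and $\tilde D$ have mass at least $1$. By Chebyshev's inequality, the processes contain at least $n$ and $m$ points except with probability $0.003$.

When there are enough points, order each process at random and give the learner the first $n$ and $m$. These are independent samples from $P$ and $D$. Let $Z'=Z\cap\Omega$ if there are enough points and $U(Z)\le1/32$, and let $Z'=\emptyset$ otherwise. Then always
$$|Z'|\le|\Omega|/32=rp^3/8.\tag{12}$$

Define
$$\mu_+=\frac{1000n\rho}{rB},\qquad \mu_0=\frac{1000m}{4rB},\qquad \mu_1=\frac{1000m\xi}{r}=4B\xi\mu_0 .$$
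A line in an empty block receives $\mu_+$ positive points and $\mu_0$ reference points in expectation. A line included in $R$ receives no positive points, and $\mu_0+\mu_1$ reference points in expectation. By eq. (11),
$$I:=\mu_++\mu_1\big(1+\ln(1+4B\xi)\big)\le\frac{\ln p}{20}.$$

**A line through a given point is hard to detect.** Call $x=(j,u,v)$ *interior* if $p^2<v\le3p^2$. There are $2rp^3$ interior points. Each lies on exactly $p$ lines, one for each slope, so $\Pr(x\in R)=1/(6p^2)$.

Fix an interior $x$. Let $Q_x$ be the law of the two processes given $x\in R$, and let $Q_0$ be their law given that block $j$ is empty. We claim that
$$\operatorname{TV}(Q_x,Q_0)\le\frac14.\tag{13}$$

Removing $x$ from the $p$ lines through it leaves $p$ disjoint sets, which we call petals. Under each law, the counts at $x$, the counts on the union of the petals, and the remaining counts are independent. The remaining counts have the same distribution under both laws. The counts at $x$ differ in total variation by at most $(\mu_++\mu_1)/p\le I/p$.

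On the petals, the likelihood ratio of $Q_x$ to $Q_0$ is $p^{-1}\sum_{a=1}^pL_a$, where
$$L_a=1\{\text{petal $a$ has no positive point}\}\;e^{(1-1/p)(\mu_+-\mu_1)}\,(1+4B\xi)^{Y_a}$$
and $Y_a$ is the number of reference points in petal $a$. Under $Q_0$, the $L_a$ are independent and identically distributed with mean $1$.

Split each $L_a$ according to whether it exceeds $\sqrt p$. The part $L_a1\{L_a\le\sqrt p\}$ has second moment at most $\sqrt p$. Therefore
$$\frac12\,\mathbb E_{Q_0}\Big|\frac1p\sum_aL_a-1\Big|\le\frac1{2p^{1/4}}+\mathbb E_{Q_0}\big[L_11\{L_1>\sqrt p\}\big].$$
The last term is the probability that $L_1>\sqrt p$ when the line of slope $1$ through $x$ is included in $R$. In that case $\mathbb EY_1\le\mu_0+\mu_1$, and
$$\ln L_1\le\mu_++Y_1\ln(1+4B\xi).$$
The right side is nonnegative. Its mean is at most $I$, because $\mu_0\ln(1+4B\xi)\le\mu_1$. Markov's inequality bounds the probability by $2I/\ln p\le1/10$. For $p\ge256$, we conclude that
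$$\operatorname{TV}(Q_x,Q_0)\le\frac{\ln p}{20p}+\frac18+\frac1{10}\le\frac14 .$$

**Counting missed points.** Block $j$ is empty with probability $1/2$, so $Q_0(x\in Z')\le2\Pr(x\in Z')$. By eq. (13),
$$\Pr(x\in R\setminus Z')\ge\frac1{6p^2}\Big(\frac34-2\Pr(x\in Z')\Big).$$
Summing over interior points and using eq. (12),
$$\mathbb E\,\Lambda_R(R\setminus Z')\ge\frac1{rp}\cdot\frac1{6p^2}\Big(\frac32rp^3-\frac14rp^3\Big)=\frac5{24}.$$
The random variable on the left is at most $1$, so it exceeds $1/10$ with probability at least $5/24-1/10>0.108$. When it does and there are enough points, $Z$ is bad. Averaged over $R$, the learner's output is therefore bad with probability greater than $0.108-0.003>1/10$. ∎

### B.4 Proof of Theorem 3

For a parameter $t\ge0$, set $p=\lfloor e^{t/2}/(4\sqrt\eta)\rfloor$. For small $\varepsilon_0$ we have $p\ge256$, and
$$\frac{e^t}{16\eta}\le B\le\frac{e^t}{4\eta},\qquad \ln p\ge\frac{t+\lambda}4 .$$
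Eq. (10) holds if $\xi=\eta$, and also if $\xi=0$ and $t=0$.

The first term of eq. (11) is at most $48\,n\bar\varepsilon\eta e^{-t}/d$. It is thus at most $\frac12c_0\ln p$ whenever
$$n\le\frac{c_0}{384}\cdot\frac N{\bar\varepsilon}\,e^t.\tag{14}$$
The second term vanishes if $\xi=0$. If $\xi=\eta$, it is at most $12k(2+t)$, where $k=\eta m/d$. With $c_1=c_0/288$, it is then at most $\frac12c_0\ln p$ whenever
$$k(2+t)\le3c_1(t+\lambda).\tag{15}$$
By Lemmas 3 and 4, no learner succeeds when both terms are this small. We distinguish three cases.

1. Suppose $k\le c_1$. Take $\xi=\eta$. Eq. (15) holds for every $t$, and eq. (14) holds for large $t$. So success requires $m>c_1d/\eta$.
2. Suppose $c_1<k\le c_1\lambda$. Take $\xi=\eta$ and $t=c_1\lambda/k=c_1N/m\ge1$. Then $k(2+t)\le3kt=3c_1\lambda$, so eq. (15) holds. Success requires $n>(c_0/384)(N/\bar\varepsilon)e^{c_1N/m}$.
3. Suppose $k>c_1\lambda$. Take $\xi=0$ and $t=0$. Success requires $n>(c_0/384)N/\bar\varepsilon$, and in this case $e^{c_1N/m}\le e$.

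The construction in the third case is valid for every $m$, and its $D$ does not depend on $R$. Its bound therefore holds even when $D$ is known.

Halfspaces have $s(\mathcal H)=\infty$: on the points $(1,u,u^2,0,\dots,0)$ with $u\in\mathbb N$, the functional $(u-i)^2-\frac12$ is negative only at $u=i$. Theorem 5(b) thus supplies the terms $\ell/\eta$ and $\ell/\varepsilon$. Averaging the bounds and decreasing $c$ gives eq. (2). ∎

### B.5 Proof of Corollary 4

Apply Corollary 2 with $\varepsilon/2$ and Theorem 3 with $400\varepsilon$ in place of $\varepsilon$. These substitutions change $\eta$, $\lambda$, and $\bar\varepsilon$ by factors that depend only on $q$. Taking $m$ of order $N+\ell/\eta$ in eq. (1) gives both upper bounds, and eq. (2) gives the lower bound on $n$.

It remains to bound $m$ when $n=O(N/\bar\varepsilon+\ell/\varepsilon)$. Eq. (2) always gives $m=\Omega(\ell/\eta)$. If $\ell/\varepsilon\ge N/\bar\varepsilon$, then $\ell/\eta\ge N$, and we are done. Otherwise $n=O(N/\bar\varepsilon)$, so eq. (2) forces $e^{cN/m}=O(1)$, that is, $m=\Omega(N)$. ∎
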